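# A Short Proof of a Corrected Regret Bound for Tree-based Contextual Learning in Job or Candidate Recommendation

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** The ETDC algorithm of Chen et al. recommends items by searching a tree scored with the feedback of similar users. Their main theorem bounds its regret after $n$ rounds by $O(n^{(d+1)/(d+2)}(\ln n)^{1/(d+2)})$ with probability $1-n^{-2}$, where $d$ is the sum of the item and context dimensions. We give a short, self-contained proof of this rate under their smoothness and dimension assumptions, for contexts fixed in advance and an exploration constant satisfying $c^2>(d+2)/(d+1)$. One index inequality bounds the total regret of all the rounds behind that index, and a greedy backward scan selects the inequalities to add. The theorem as printed needs two corrections. Its leading coefficient is invalid for small Lipschitz constants, and its rate fails at the stated confidence when $c^2<(d+2)/(d+1)$. We prove both facts by counterexamples. Above the threshold, we recover the printed inequality verbatim whenever the Lipschitz constant is taken large enough. The threshold value itself is left undecided.

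**INDEX TERMS** Contextual bandits, tree search, regret analysis, covering argument.

## I. INTRODUCTION

### A. MOTIVATION

A professional network has too many jobs and candidates to score one by one. The ETDC algorithm [1] therefore scores clusters of items, using the past users whose contexts lie within distance $r$ of the current one. Write $d=d_C+d_I$ for the sum of the context and item dimensions, and $\alpha=(d+1)/(d+2)$. Theorem 1 of [1] states that, for $c=3\sqrt{(1-\rho)/2}$ and a radius $r$ of order $(\ln n/n)^{1/(d+2)}$, with probability $1-n^{-2}$,

$$R(n)\le A_0\,n^{\alpha}(\ln n)^{1-\alpha}+3\sqrt{n\ln n},\tag{1}$$

where

$$A_0=6L_c\left[\frac{9(3\sqrt2v_1)^{-d_C}C_cC_Iv_2^{-d_I}L_c^{d_C}}{2\sqrt2\,v_1^2(1-\rho)^2}\right]^{1/(d+2)}.$$

The parameters are defined in Sections II and III.

A proof faces three obstacles. First, smoothness is assumed only at the best item, so a cluster with a good average may contain very bad items. Second, the neighborhood of similar users moves every round, so the samples behind different scores overlap. Third, the confidence widths are too narrow for a union bound over all rounds and nodes.

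### B. RELATED WORKS

ETDC descends from the tree bandits HOO [2] and HCT [3]. Optimism along the branch of the best item comes from these works, and the logarithmic depth bound appears in [3] and [1]. We reprove both. HCT is also analyzed in [5] under a condition that counts near-optimal cells. HCT plays one fixed item per node, whereas ETDC pools the rewards of different items. As we recall it, the analysis of HOO accompanying [4] also bounds regret on average over a cell, and we claim no priority for that idea.

For contextual problems, Slivkins [6] obtains rates of this kind with adaptive partitions. Reeve, Mellor and Brown [7] use moving neighborhoods with finitely many arms. They examine the last good visit to a region and charge bad rounds separately, and we use both devices. Our selection of visits is a greedy covering of Vitali–Besicovitch type.

Lemma 1 below is the standard peeling inequality; see, for example, [8]. The heavy regret tails of upper-confidence policies are known from [9], [10], and our second counterexample adapts their mechanism.

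The only proof of the ETDC theorem that we know of is the one in [1]. It uses five lemmas and a decomposition of the regret into three parts, and its main steps are in a separate supplement that we have not seen. Nothing here depends on it.

### C. CONTRIBUTION

We never estimate the regret of an individual recommendation, and the main proof contains no sum over depths. For fixed contexts and under Assumptions 1–4, the results are as follows.

- Theorem 1 gives a regret bound with an explicit leading coefficient, from one concentration inequality and one covering argument.
- For the value of $c$ in [1], it yields the rate and confidence of (1) whenever $\rho<\rho_d:=(7d+5)/(9d+9)$. It yields (1) itself if, in addition, $L_c$ is taken large enough (Corollary 1).
- Neither restriction can be dropped, so (1) is false in its printed generality. The coefficient $A_0$ fails for small $L_c$, and no coefficient works for $\rho>\rho_d$ (Propositions 1 and 2).

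Section II sets up the model. Section III describes the algorithm and proves the bound. Section IV gives the counterexamples, and Section V concludes.

## II. PROBLEM FORMULATION

**User:** The user of round $t$ has a context $z_t\in\mathcal C=[0,1]^{d_C}$, and the distance $D_c$ is induced by a norm. The sequence $(z_t)$ is arbitrary but fixed in advance. Random contexts that are independent of the learner's randomness and the reward noise are covered by conditioning. The paper [1] does not specify how contexts arise, and we do not treat contexts that react to past rewards.

**Item:** The $d_I$-dimensional item space $\mathcal X$ carries a dissimilarity $D_i$ and a fixed infinite binary tree. Each node $u$ has a cell $\mathcal P_u$. The cell of the root is $\mathcal X$, and the cells of two children partition that of their parent.

**Recommender:** In round $t$ it selects $x_t$ and receives $y_t\in[0,1]$, whose conditional mean given the past and $x_t$ is $f(x_t,z_t)$. Let $x_t^*$ be a best item for $z_t$, and put $f_t^*=f(x_t^*,z_t)$.

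The following assumptions are those of [1].

**Assumption 1 (Cells).** There are $v_1,v_2>0$ and $\rho\in(0,1)$ such that each cell of depth $h$ has diameter at most $v_1\rho^h$ and contains a ball of radius $v_2\rho^h$.

**Assumption 2 (Smoothness at the optimum).** For all $x$ and $t$, $f_t^*-f(x,z_t)\le D_i(x_t^*,x)$.

**Assumption 3 (Smoothness in the context).** For all $x,z,z'$, $|f(x,z)-f(x,z')|\le L_cD_c(z,z')$.

**Assumption 4 (Dimensions).** For $\epsilon\in(0,1)$, at most $C_c\epsilon^{-d_C}$ balls of radius $\epsilon$ suffice to cover $\mathcal C$. For $0<\epsilon\le v_2$, at most $C_I\epsilon^{-d_I}$ disjoint balls of radius $\epsilon$ fit in $\mathcal X$.

In [1] the packing condition is stated for the $\eta$-optimal items and all radii up to $\eta$. Taking $\eta=\max\{1,v_2\}$ gives the form above. A version restricted to near-optimal cells is proved at the end of Section III. Assumptions 1 and 4 give

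$$2^h\le C_I(v_2\rho^h)^{-d_I}\quad\text{for all }h,\tag{2}$$

so necessarily $\rho^{d_I}\le1/2$.

**Definition 1 (Regret).** Put $\Delta_t=f_t^*-f(x_t,z_t)\in[0,1]$ and $\xi_t=y_t-f(x_t,z_t)$. For a set $W$ of rounds, write $\Delta(W)$ and $\xi(W)$ for the corresponding sums. With $[n]=\{1,\dots,n\}$, the regret is

$$R(n)=\sum_{t=1}^n(f_t^*-y_t)=\Delta([n])-\xi([n])\le n.$$

## III. THE ALGORITHM AND ITS REGRET

### A. ALGORITHM DESCRIPTION

ETDC has parameters $c>0$ and $r>0$. It maintains a finite subtree, initially the root and its two children. Round $t$ has three steps.

*1) Collect the history.* The *window* of a node $u$ is

$$W_u(t)=\{s<t:\ D_c(z_s,z_t)\le r,\ x_s\in\mathcal P_u\},\qquad T_u(t)=|W_u(t)|.$$

*2) Score the tree.* A node of depth $h$ has the index

$$E_u(t)=\frac1{T_u(t)}\sum_{s\in W_u(t)}y_s+c\sqrt{\frac{\ln t}{T_u(t)}}+v_1\rho^h+L_cr,$$

with $E_u(t)=\infty$ if the window is empty. Its score is $S_u=E_u$ at a leaf. Elsewhere it is $S_u=\min\{E_u,\max_wS_w\}$, where $w$ ranges over the children of $u$.

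*3) Descend and expand.* The algorithm leaves the root and repeatedly moves to a child of largest score. It stops at the first node that is a leaf or satisfies

$$T_u(t)<\tau_h(t):=\frac{c^2\ln t}{v_1^2\rho^{2h}}.$$

It recommends an item from that node's cell. If the node is a leaf with $T_u(t)\ge\tau_h(t)$, the node is *split*: its children join the subtree.

The *path* of round $t$ consists of the visited nodes other than the root. We allow any rule for choosing the item within the cell, including the random choice of an unexpired item in [1].

### B. ALGORITHM ANALYSIS

Throughout, $n\ge2$. Call a random set $W\subseteq[n]$ *predictable* if membership of each round $s$ is decided before $y_s$ is observed. Every window of a fixed node at a fixed time is predictable, because the contexts are fixed.

**Lemma 1.** *For predictable $W$, $a>0$, $q>1$ and either sign,*

$$\Pr\left(\pm\xi(W)>\sqrt{a|W|}\right)\le(1+\log_qn)\,e^{-2a/q}.$$

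*In particular, $\Pr(\pm\xi(W)>3\sqrt{|W|\ln n})\le n^{-8}$.*

*Proof.* Hoeffding's lemma [11] says that a centered variable $Z$ with range of length at most one satisfies $\mathbb Ee^{\lambda Z}\le e^{\lambda^2/8}$. Applying it conditionally in each round gives

$$\mathbb E\exp\left(\pm\lambda\xi(W)-\lambda^2|W|/8\right)\le1.$$

The event in the lemma forces $k/q\le|W|<k$ for some $k=q^j$ with $1\le j\le1+\log_qn$. Fix $k$, and put $b=\sqrt{ak/q}$ and $\lambda=4b/k$. On this part of the event, the exponent exceeds $2b^2/k=2a/q$. Apply Markov's inequality and sum over $j$. For the last claim take $q=2$ and $a=9\ln n$. □

Call round $t$ *optimistic* if $E_u(t)\ge f_t^*$ for every node $u$ on its path. We only need the other rounds to be few.

**Lemma 2.** *For $\beta>1/c^2$ there is a constant $B=B(\beta,c,v_1,\rho)$ such that, with probability at least $1-1/(2n^2)$, all but at most $Bn^\beta$ rounds in $[n]$ are optimistic.*

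*Proof.* We may assume $\beta<1$. Suppose that every non-root node of the current tree containing $x_t^*$ has index at least $f_t^*$. By induction from the leaf upward, these nodes have score at least $f_t^*$, and hence so does the first node of the path. Scores never decrease along the path, and $E_u\ge S_u$. So round $t$ is optimistic.

If $x_t^*\in\mathcal P_u$ and $u$ has depth $h$, Assumptions 1–3 give $f(x_s,z_s)\ge f_t^*-v_1\rho^h-L_cr$ for all $s\in W_u(t)$. Therefore

$$E_u(t)<f_t^*\quad\Longrightarrow\quad\xi(W_u(t))<-c\sqrt{T_u(t)\ln t}.$$

A split at depth $h$ after round 1 requires $\tau_h(2)\le n$. The tree thus has depth $O(\ln n)$, and only a fixed list of $O(\ln n)$ nodes containing $x_t^*$ matters.

Choose $p$ with $2/\beta<p<2c^2$, so that $p>2$. By Lemma 1 with $q=2c^2/p$, a round $t\ge2$ fails to be optimistic with probability $O(t^{-p}\ln^2n)$. The expected number of such rounds after time $\lceil n^\beta\rceil$ is then

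$$O(n^{\beta-p\beta}\ln^2n)=O(n^{\beta-2}).$$

By Markov's inequality, their number is $O(n^\beta)$ with probability at least $1-1/(2n^2)$. Add the first $\lceil n^\beta\rceil$ rounds. □

**Theorem 1.** *Let the contexts be fixed in advance and let Assumptions 1–4 hold. Let $c,\kappa>0$, $\beta>1/c^2$, $n\ge2$ and $r=\kappa(\ln n/n)^{1/(d+2)}<1$. With probability at least $1-n^{-2}$,*

$$R(n)\le\kappa A\,n^\alpha(\ln n)^{1-\alpha}+3\sqrt{n\ln n}+Bn^\beta.$$

*Here $B$ is the constant of Lemma 2, and*

$$G=\frac{2^{d_C+1}C_cC_I}{(\rho v_2)^{d_I}\kappa^{d+2}},\qquad Q=3^{d_C}+\frac{Gc^2}{v_1^2},$$

$$A=(v_1+2L_c)Q+(2c+3)\sqrt{GQ}+3G.$$

*Proof.* The first term of the bound equals $Anr$. Let $H\ge1$ be the least integer with $\rho^H\le r$. By (2), there are fewer than $2^{H+1}\le2C_I(\rho v_2r)^{-d_I}$ nodes of depth at most $H$. Cover $\mathcal C$ by at most $C_c(2/r)^{d_C}$ balls of radius $r/2$. The product of these two bounds is

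$$K=Gnr^2/\ln n,$$

and $2K\le3Gnr$. If $K\ge n$, the theorem follows from $R(n)\le n$, so assume $K<n$.

Apply Lemma 1 to $[n]$ and to all windows of nodes of depth at most $H$. These are at most $n^2$ sets. Except with probability $n^{-6}\le1/(2n^2)$, we have $-\xi([n])\le3\sqrt{n\ln n}$, and each of these windows satisfies $\xi(W)\le3\sqrt{|W|\ln n}$. Assume this and the conclusion of Lemma 2.

*Step 1: One index bounds a whole window.* Let $t$ be optimistic, and let $u$ be a node of depth $h\le H$ on its path. Write $W=W_u(t)$ and $T=|W|$. For $s\in W$, Assumption 3 gives $f_s^*\le f_t^*+L_cr$, so

$$\Delta_s\le f_t^*-y_s+L_cr+\xi_s.$$

Sum over $W$ and use $E_u(t)\ge f_t^*$ to obtain

$$\Delta(W)\le(v_1\rho^h+2L_cr)\,T+(c+3)\sqrt{T\ln n}.\tag{3}$$

This is also true when $W$ is empty.

Call an optimistic round *regular* if it splits no node of depth below $H$. Each node is split at most once, so at most $K+Bn^\beta$ rounds are not regular. For regular $t$, let $u_t$ be the deepest node of depth at most $H$ on the path, with window $W_t$ of size $T_t$.

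If $u_t$ has depth $h=H$, then $\rho^h\le r$. If $h<H$, the path ended at $u_t$ without a split, so $T_t<\tau_h(t)$. In that case

$$v_1\rho^hT_t\le c\sqrt{T_t\ln n}\qquad\text{and}\qquad T_t\le\frac{c^2\ln n}{v_1^2r^2}.\tag{4}$$

In both cases (3) yields

$$\Delta(W_t)\le(v_1+2L_c)\,rT_t+(2c+3)\sqrt{T_t\ln n}.\tag{5}$$

*Step 2: Few windows cover the regular rounds.* Scan the regular rounds from last to first. Declare a round an *anchor* if it is not in the window of an anchor already chosen. Every regular round is then an anchor or lies in an anchor's window.

If $s<t$ are anchors with $u_s=u_t$, then $x_s\in\mathcal P_{u_t}$ but $s\notin W_t$. Hence $D_c(z_s,z_t)>r$. Each node therefore has at most one anchor in each covering ball, and there are at most $K$ anchors.

Fix a round $s$, and consider the anchors $t$ such that $u_t$ has depth $H$ and $s\in W_t$. They share one node, namely the one of depth $H$ whose cell contains $x_s$. The balls of radius $r/2$ about their contexts are thus disjoint, and they lie in the ball of radius $3r/2$ about $z_s$. Comparing volumes in $\mathbb R^{d_C}$ shows that there are at most $3^{d_C}$ such anchors. Using (4) for the anchors of smaller depth, we get

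$$\sum_{t\text{ anchor}}T_t\le3^{d_C}n+K\frac{c^2\ln n}{v_1^2r^2}=Qn.$$

*Step 3: Add.* Charge $1$ to each anchor and each non-regular round, and sum (5) over the anchors. Since all $\Delta_s\ge0$, overlaps do no harm. The Cauchy–Schwarz inequality gives

$$\Delta([n])\le2K+Bn^\beta+(v_1+2L_c)\,rQn+(2c+3)\sqrt{KQn\ln n}\le Anr+Bn^\beta.$$

Adding $-\xi([n])\le3\sqrt{n\ln n}$ completes the proof. □

**Corollary 1.** *In the setting of Theorem 1, suppose $c^2>1/\alpha$. For $c=3\sqrt{(1-\rho)/2}$, this means $\rho<\rho_d$. Then (1) holds with probability at least $1-n^{-2}$, with $\kappa A+2B$ in place of $A_0$. It holds with $A_0$ itself whenever $L_c\ge L_0$, where $L_0$ depends on the other parameters but not on $n$.*

*Proof.* Take $\beta=\alpha$ and use $1\le2(\ln n)^{1-\alpha}$. The coefficient $\kappa A+2B$ is affine in $L_c$, whereas $A_0$ is a positive multiple of $L_c^{1+d_C/(d+2)}$. □

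Three parameters deserve comment.

- **$L_c$:** Assumption 3 remains true when $L_c$ is enlarged. For fixed $r$ the decisions of ETDC do not change, because $L_cr$ is added to every index. So $L_c\ge L_0$ can always be arranged.

- **$c$:** The choice $c^2=2$ satisfies the condition of Corollary 1 for every $\rho$ and every $d\ge1$.

- **$d_I$:** The packing condition can be replaced by a count of near-optimal cells, as in [4], [5]. Suppose $d_I>0$ and that, for each fixed $\lambda$ and uniformly over contexts, $O(\rho^{-d_Ih})$ cells of depth $h$ contain a $\lambda\rho^h$-optimal item. Then Theorem 1 holds with a different $A$.

  To see this, note that $2^H$ is still polynomial in $n$, so (3) holds with a larger constant in place of $3$. Discard the first $\sqrt n$ rounds. In a later optimistic round $t$, let $w$ be a node of depth $h<H$ through which the path continues. Then $T_w(t)\ge\tau_h(t)$ and $r<\rho^h$, so (3) shows that the average of $\Delta_s$ over $W_w(t)$ is $O(\rho^h)$. By Assumption 3, $\mathcal P_w$ contains an item that is $O(\rho^h)$-optimal at a fixed point of the covering ball of $z_t$. Each ball is therefore paired with $O(\sum_{h<H}\rho^{-d_Ih})=O(r^{-d_I})$ possible nodes $u_t$. So $K=O(r^{-d})$ again bounds the numbers of anchors and of excluded splitting rounds, and the rest is unchanged.

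## IV. LIMITS OF THE BOUND

### A. DESCRIPTION OF THE INSTANCES

Fix any $d_C,d_I\ge1$ and any $\rho$ with $\rho^{d_I}\le1/2$, as (2) requires. Let $\mathcal X=[0,1)^{d_I}$, and form the cells by halving the coordinates in turn. For $x\ne x'$, put $D_i(x,x')=v\rho^h$, where $h$ is the depth of the smallest cell containing both. Put $D_i(x,x)=0$.

Balls of radius $v\rho^h$ are exactly the cells of depth $h$. Assumption 1 thus holds with $v_1=v_2=v$. The packing condition holds with $C_I=\max\{1,(v/\rho)^{d_I}\}$ for all radii up to $\max\{1,v\}$.

All arriving contexts are equal, and rewards are Bernoulli with means that do not depend on the context. So Assumption 3 holds for every $L_c>0$, and the radius $r$ has no effect on the decisions.

### B. RESULTS AND ANALYSIS

**Proposition 1 (The coefficient).** *For every $c>0$ and $n\ge32$, there are an instance and a valid constant $L_c>0$ for which (1) fails with probability at least $1/2$.*

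*Proof.* Choose $k$ with $2^k\ge2n$, and put $v=\rho^{-k}$. As $L_c\to0$, the right side of (1) tends to $3\sqrt{n\ln n}<n$. Fix $L_c$ so that it is below $n$.

When all rewards are zero, the algorithm recommends items from at most $n$ of the $2^k$ cells of depth $k$. Some such cell is therefore missed with probability at least $1/2$. Let $f$ equal $1$ on that cell and $0$ elsewhere. Assumption 2 holds because items outside the cell are at distance at least $1$ from it. The two runs agree until the cell is hit, so $R(n)=n$ with probability at least $1/2$. □

**Proposition 2 (The exploration constant).** *Let $1/2<\gamma<\min\{1,1/c^2\}$. There is an instance, independent of $n$, such that for all large $n$,*

$$\Pr\left(R(n)\ge vn^\gamma/2\right)>n^{-2}.$$

*Proof.* Take a small $\delta>0$ and put $v=\delta^2$. Give mean $1/2$ to the items in the left child of the root, and mean $1/2-v$ to those in the right child. Assumption 2 holds. Drop the common term $L_cr$ from the indices, and set

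$$m=\lceil n^\gamma\rceil,\qquad k=\left\lceil\frac{c^2\ln m}{(\delta-2v)^2}\right\rceil.$$

Draw the successive rewards of the left child in advance. Let $F$ be the event that the first $k$ of them average at most $1/2-\delta$. Stirling's formula gives $\Pr(F)=e^{-(I+o(1))k}$ as $k\to\infty$, where

$$I=(\tfrac12-\delta)\ln(1-2\delta)+(\tfrac12+\delta)\ln(1+2\delta)=2\delta^2+O(\delta^4).$$

Since $2c^2\gamma<2$, we can fix $\delta$ so that $\Pr(F)=n^{-\theta+o(1)}$ with $\theta<2$. On $F$, in any round $t\le m$ preceded by exactly $k$ left plays, the left score is at most

$$\tfrac12-\delta+(\delta-2v)+v\rho<\tfrac12-v.$$

Now condition on the left rewards and fix an item in the right child. If the right score is below $1/2-v$ in round $t$, then some non-root node $u$ containing this item has $\xi(W_u(t))<-c\sqrt{T_u(t)\ln t}$. For $t\in[2^j,2^{j+1})$, only $O(j)$ nodes can occur, by the depth bound in the proof of Lemma 2.

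For each of them, freeze its window at the first violation in this range, or at time $2^{j+1}$ if there is none. The frozen window is predictable and contains only right plays. Lemma 1, with horizon $2^{j+1}$, $q=2$ and $a=c^2j\ln2$, bounds the probability of any violation in the range by $O(j^22^{-c^2j})$.

These bounds are summable. Hence there is a $t_0$, independent of $n$, such that with conditional probability at least $1/2$ the right score is at least $1/2-v$ in all rounds $t\ge t_0$.

For large $n$ we have $k\ge t_0$. So with probability at least $\Pr(F)/2$, at most $k$ of the first $m$ plays go left. By Lemma 1, with probability at least $\Pr(F)/2-n^{-8}>n^{-2}$,

$$R(n)\ge v(m-k)-3\sqrt{n\ln n}\ge vn^\gamma/2.\qquad\square$$

If $c^2<1/\alpha$, we may take $\gamma>\alpha$, and then (1) fails with any constant in place of $A_0$. For the value of $c$ in [1], this is the range $\rho>\rho_d$. It includes the natural choice $\rho=2^{-1/d_I}$ for every $d_I\ge3$, since $2^{-1/3}>7/9>\rho_d$.

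## V. CONCLUSION

The regret of ETDC can be bounded one window at a time: optimism controls each window, and a backward scan covers the regular rounds with few windows of small total size. For fixed contexts, this proves the rate and confidence claimed in [1] when $c^2>(d+2)/(d+1)$, and the printed coefficient as well when $L_c$ is taken large enough. The claim is false below that threshold, and the printed coefficient is invalid for small $L_c$. The case $c^2=(d+2)/(d+1)$ remains undecided here.

## REFERENCES

[1] W. Chen, P. Zhou, S. Dong, S. Gong, M. Hu, K. Wang, and D. Wu, "Tree-based contextual learning for online job or candidate recommendation with big data support in professional social networks," IEEE Access, manuscript version.

[2] S. Bubeck, R. Munos, G. Stoltz, and C. Szepesvári, "X-armed bandits," Journal of Machine Learning Research, vol. 12, pp. 1655–1695, 2011.

[3] M. G. Azar, A. Lazaric, and E. Brunskill, "Online stochastic optimization under correlated bandit feedback," ICML, 2014. arXiv:1402.0562.

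[4] J.-B. Grill, M. Valko, and R. Munos, "Black-box optimization of noisy functions with unknown smoothness," NIPS, pp. 667–675, 2015.

[5] X. Shang, E. Kaufmann, and M. Valko, "General parallel optimization without a metric," ALT, PMLR vol. 98, pp. 762–788, 2019.

[6] A. Slivkins, "Contextual bandits with similarity information," Journal of Machine Learning Research, vol. 15, pp. 2533–2568, 2014.

[7] H. W. J. Reeve, J. Mellor, and G. Brown, "The k-nearest neighbour UCB algorithm for multi-armed bandits with covariates," ALT, 2018. arXiv:1803.00316.

[8] A. Garivier and E. Moulines, "On upper-confidence bound policies for non-stationary bandit problems," arXiv:0805.3415, 2008.

[9] J.-Y. Audibert, R. Munos, and C. Szepesvári, "Exploration–exploitation tradeoff using variance estimates in multi-armed bandits," Theoretical Computer Science, vol. 410, pp. 1876–1902, 2009.

[10] A. Salomon and J.-Y. Audibert, "Robustness of anytime bandit policies," arXiv:1107.4506, 2011.

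[11] W. Hoeffding, "Probability inequalities for sums of bounded random variables," Journal of the American Statistical Association, vol. 58, pp. 13–30, 1963.
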